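# Towards Understanding the Stability Cost of Acceleration on Smooth Convex Problems: Lookahead and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability analyses of Lookahead and SGD balance optimization error against generalization error. We determine the best possible balance for convex, $L$-smooth, $G$-Lipschitz losses on a ball of radius $D$. Say that a method using $N$ gradients has *speed* $s$ if, with exact gradients, its optimization error is at most $LD^2/(sN)$. Gradient descent has constant speed, and Nesterov's method has speed $\Theta(N)$.

For $s$ above an absolute constant and $G\ge 8LD$, we prove that **every** deterministic full-batch first-order method with bounded queries has uniform stability at least $Ne^{\Omega(s)}G^2/(Ln)$, once the dimension and the sample size $n$ are large enough. The method may be adaptive or discontinuous and may depend on $n$. Conversely, Lookahead with momentum attains every speed $2\le s\le N/2$ with stability $Ne^{O(s)}G^2/(Ln)$.

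The same law governs the worst-case expected generalization gap relative to the squared gradient noise, for every $n$ and every batch size, up to a factor $\log n$. Here the hard instances are high-dimensional and have very small noise. Heavy-ball and Nesterov momentum with constant parameters and step size at most $4/L$ pay the larger factor $Ne^{\Omega(\sqrt{sN})}$. Our lower bounds concern stability and the generalization gap, not test error.

## 1 Introduction

Lookahead [2] runs $k$ steps of an inner optimizer on fast weights and then moves the slow weights a fraction $\alpha$ towards them. Zhou et al. [1] explained its test performance by splitting the excess risk into optimization error and generalization error, bounding the latter by uniform stability, and arguing that $\alpha$ balances the two. Their analysis compares upper bounds. It leaves open what the best balance is, and whether a slow–fast design helps to reach it.

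We answer both questions for smooth convex problems. Write the uniform stability of a method as $K\cdot G^2/(Ln)$. Our contributions are as follows.

- **An upper bound for Lookahead.** When momentum is carried across the slow update, Lookahead has speed $s$ with $K\le Ne^{4s}$, for every dimension and sample size (Theorem 1).
- **A matching lower bound for all methods.** For large dimension and sample size, any deterministic full-batch method with bounded queries and large enough speed $s$ has $K\ge Ne^{cs}$ (Theorems 2 and 3). Thus polynomial $K$ allows only a logarithmic gain over gradient descent, and Nesterov's rate forces $K=e^{\Omega(N)}$. The bound transfers to the actual generalization gap on low-noise instances, also with minibatches.
- **A separation from single-loop momentum.** Constant-parameter heavy ball and Nesterov momentum with step size at most $4/L$ need $K\ge Ne^{c_1\sqrt{sN}}$ (Theorem 4). At a large constant speed, their $K$ is exponential in $\sqrt N$, while that of Lookahead is $O(N)$.

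## 2 Related Work

**Stability of Lookahead and momentum.** Uniform stability is due to Bousquet and Elisseeff [3], and Hardt et al. [4] applied it to SGD. Li and Lei [5] sharpened the bounds of [1] and removed the Lipschitz assumption. Lei et al. [6] give stability bounds for momentum SGD.

**Stability versus speed.** Chen et al. [7] proved a polynomial trade-off, and conjectured that the bound $K=O(N^2)$ for Nesterov's method extends from quadratics to convex losses. The closest work is that of Attia and Koren [8], who refuted this by switching the curvature along the trajectory of that method. We use the same mechanism, and show that no deterministic method avoids it.

Attia and Koren [9] later obtained $K=O(N^2)$ with rate $\widetilde O(1/N^2)$ by solving regularized subproblems accurately. Theorem 3 implies that, in our model, the factors hidden in such a rate cannot be polylogarithmic in $N$ alone: they must grow with $n$. Related obstructions are the polynomial error accumulation of fast methods under inexact oracles [10], and limits on the rates certifiable for time-invariant methods under sector constraints [11].

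**Algorithms and tools.** Momentum on slow weights appears in DiLoCo [12], SNOO [13] and generalized primal averaging [14], and is analyzed in [15]. Our convergence proof is the standard accelerated argument, as in [16]. The lower bound uses Nemirovski's hard spectrum [17], smooth convex interpolation [18], and random rotations as in [19]. Lemma 2 is in the spirit of the degree–weight trade-offs of [20].

## 3 Notations and Preliminaries

Each loss $\ell(\cdot;z)$ is convex, $L$-smooth and $G$-Lipschitz on $\mathbb R^d$. A family of losses has *noise level* $\sigma$ if $\|\nabla\ell(\theta;z)-\nabla\ell(\theta;z')\|\le2\sigma$ for all $\theta,z,z'$. One can always take $\sigma=G$. Let $\mathcal W$ be the ball of radius $D$ about the origin. For an i.i.d. sample $\mathcal S$ of size $n$, let $F_{\mathcal S}$ and $F$ be the empirical and population risks.

**Methods.** An *$N$-query method* $\mathcal A$ produces points $x_1,\dots,x_{N+1}$ of norm at most $3D$ and outputs $x_{N+1}$. Each $x_t$ is an arbitrary Borel function of the values and gradients returned at $x_1,\dots,x_{t-1}$. These functions may depend on $n,d,L,G,D$.

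We write $\mathcal A(f)$ for the output when the answers come from a function $f$. On a dataset, the answers come either from $F_{\mathcal S}$ (*full batch*) or from the average loss over uniformly sampled indices (*minibatch*).

**Speed.** The method has *speed* $s$ if every convex, $L$-smooth, $G$-Lipschitz $f$ satisfies
$$f(\mathcal A(f))-\min_{\mathcal W}f\le \frac{LD^2}{sN}.$$

**Risk decomposition.** As in [1], the expected excess risk is at most $\varepsilon_{\rm opt}+\varepsilon_{\rm gen}$, where
$$\varepsilon_{\rm opt}=\mathbb E\big[F_{\mathcal S}(\mathcal A(\mathcal S))-\min_{\mathcal W}F_{\mathcal S}\big],\qquad \varepsilon_{\rm gen}=\mathbb E\big[F(\mathcal A(\mathcal S))-F_{\mathcal S}(\mathcal A(\mathcal S))\big].$$
The uniform stability $\varepsilon_{\rm stab}$ is the supremum of $\mathbb E|\ell(\mathcal A(\mathcal S))-\ell(\mathcal A(\mathcal S'))|$ over admissible test losses $\ell$ and datasets of admissible losses that differ in one sample.

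## 4 Excess Risk Analysis of Lookahead with Momentum

**Algorithm 1.** Set $\theta_0=v_0^{(1)}=0$. For $t=1,\dots,T$, compute
$$
\begin{aligned}
v_{\tau+1}^{(t)}&=\Pi_{\mathcal W}\big(v_\tau^{(t)}-g_\tau^{(t)}/L\big),\qquad \tau=0,\dots,k-1,\\
\theta_t&=(1-\alpha_t)\theta_{t-1}+\alpha_tv_k^{(t)},\\
v_0^{(t+1)}&=\theta_t+\beta_t\big(v_k^{(t)}-\theta_{t-1}\big),
\end{aligned}
$$
where $g_\tau^{(t)}$ is the gradient returned at $v_\tau^{(t)}$. Output $v_k^{(T)}$. The number of queries is $N=kT$.

With $\beta_t=0$ these are the vanilla Lookahead updates. With $k=1$ they are Lookahead around Nesterov momentum, with the momentum buffer retained.

For $\gamma\in[0,1]$, define
$$a_t=1+\tfrac{\gamma(t-1)}2,\qquad A_t=\sum_{i\le t}a_i=t\Big(1+\tfrac{\gamma(t-1)}4\Big),\qquad r_t=\frac{a_{t+1}}{A_{t+1}},$$
$$\beta_t=\Big(1-\frac1t\Big)(1-r_t),\qquad \alpha_t=1-\beta_t+r_t(a_t-1).\tag{1}$$
Then $\alpha_t\in(0,1]$ and $\alpha_t\to\gamma$, so $\gamma$ plays the role of the slow step size.

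**Theorem 1.** *Let $s=2+\gamma(T-1)/2$. Algorithm 1 with (1) is an $N$-query method of speed $s$. For all $n$ and $d$, with full batches or minibatches,*
$$\varepsilon_{\rm stab}\le Ne^{4s}\frac{G^2}{Ln},\qquad |\varepsilon_{\rm gen}|\le Ne^{4s}\frac{\sigma^2}{Ln}.$$
*With full batches, its excess risk is at most $\frac{LD^2}{sN}+Ne^{4s}\frac{\sigma^2}{Ln}$.*

See Appendix C for the proof. Taking $k=1$ gives every speed in $[2,(N+3)/2]$. A smaller slow step or a longer inner loop reduces the speed linearly and improves stability exponentially. We show next that this exchange is optimal.

## 5 Beyond Lookahead: Lower Bounds for All Methods

### 5.1 The optimal trade-off

Call $\mathcal A$ *$(K,b)$-sensitive*, where $0<b\le LD$, if there are a convex, $L$-smooth, $4LD$-Lipschitz function $\Phi$ and a unit vector $e$ such that
$$\big|\big\langle e,\ \mathcal A(\Phi+b\langle e,\cdot\rangle)-\mathcal A(\Phi-b\langle e,\cdot\rangle)\big\rangle\big|\ge\frac{4Kb}{L}.$$
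Throughout this section, $G\ge8LD$, $s_0=6400$ and $c=10^{-4}$.

**Theorem 2.** *Let $s_0\le s\le s_0N$. There is $d_0=d_0(N,s)$ such that, for $d\ge d_0$, every $N$-query method of speed $s$ is $(Ne^{cs},b)$-sensitive for some $b\ge LD/d_0$.*

**Theorem 3.** *Under the assumptions of Theorem 2, the following hold.*

*(1) With full batches and $n\ge d_0G/(LD)$,*
$$\varepsilon_{\rm stab}\ge Ne^{cs}\frac{G^2}{Ln}.$$

*(2) For every $n\ge1$, with full batches or minibatches, there is a distribution on two losses, of some noise level $\sigma\in[LD/d_0,LD]$, such that*
$$|\varepsilon_{\rm gen}|\ge \frac{Ne^{cs}}{1+\ln(n+1)}\cdot\frac{\sigma^2}{Ln}.$$

The proofs are in Appendices D.1 and D.2. In high dimension, the response of any method to a small tilt is described by a multi-affine polynomial in the curvatures at its $N$ queries. Stability bounds this polynomial on the unit cube. On curvatures up to order $JL/N$, where $J\approx\ln(K/N)$, the method then behaves like a polynomial of degree $J$. The classical lower bound for $J$ steps gives error of order $(JL/N)D^2/J^2=LD^2/(JN)$.

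**Corollary 1.** *Let $e^8N\le K\le Ne^{N/4}$. For sufficiently large $n$ and $d$, the best worst-case optimization error of a full-batch $N$-query method with $\varepsilon_{\rm stab}\le KG^2/(Ln)$ is*
$$\Theta\!\left(\frac{LD^2}{N\ln(K/N)}\right).$$
*The constants are absolute, and Algorithm 1 attains this order.*

This follows from Theorem 1 with $s=\frac14\ln(K/N)$ and Theorem 3(1) with $s=\frac2c\ln(K/N)$.

### 5.2 Comparison with single-loop momentum

Consider
$$u_{t+1}=\beta u_t-\eta\nabla f(\theta_t+\nu\beta u_t),\qquad \theta_{t+1}=\theta_t+u_{t+1},\qquad \theta_0=u_0=0,\tag{2}$$
with output $\theta_N$. This is heavy ball for $\nu=0$ and Nesterov momentum for $\nu=1$.

**Theorem 4.** *There are absolute constants $s_1,c_1>0$ with the following property. Let $s\ge s_1$, $\beta\in[0,1]$, $0<\eta\le4/L$ and $d\ge N+2$. Suppose (2) has error at most $LD^2/(sN)$ on every convex, $L$-smooth, $G$-Lipschitz function with a minimizer in $\mathcal W$. Then it is $(Ne^{c_1\sqrt{sN}},b)$-sensitive for all sufficiently small $b$. In particular, both bounds of Theorem 3 hold with $e^{c_1\sqrt{sN}}$ in place of $e^{cs}$, for sufficiently large $n$ in (1) and sufficiently small $\sigma$ in (2).*

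See Appendix D.3 for the proof. When $s_1\le s\ll N$, no such tuning of the learning rate and momentum matches what the slow weights achieve.

## 6 Conclusion

For deterministic full-batch methods on smooth convex problems, with large dimension and sample size, running $s$ times faster than gradient descent costs a factor $e^{\Theta(s)}$ in uniform stability. Lookahead with momentum attains this trade-off up to the constant in the exponent. Constant-parameter momentum does not when $s_1\le s\ll N$.

The appendices are arranged as follows. Appendix A discusses limitations, Appendix B collects auxiliary lemmas, and Appendices C and D prove the results of Secs. 4 and 5.

## A Limitation Discussion

The perturbations in our lower bounds are very small, so $n$ must be very large or $\sigma$ very small. The threshold $d_0$ comes from compactness and is not explicit. The results determine the best coefficient in bounds of the form $KG^2/(Ln)$ or $K\sigma^2/(Ln)$. They do not show that accelerated methods have large test error.

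Minibatch sampling is covered by Theorem 3(2), but internal randomization such as injected noise is not. Speed is measured with exact gradients. Nonconvex losses are not treated.

## B Auxiliary Lemmas

**Lemma 1** ([17]). *For every $J\ge1$ there are $t_0,\dots,t_J\in(0,1]$ and probability weights $\pi_l$ such that every polynomial $p$ of degree at most $J$ with $p(0)=1$ satisfies*
$$\sum_l\pi_lt_lp(t_l)^2\ge(2J+1)^{-2}.$$

*Proof.* Let $u_l=\cos\frac{l\pi}{2J+1}$ and $t_l=u_l^2$. Lagrange interpolation gives $p(0)=\sum_lc_lu_lp(t_l)$, where the $c_l$ alternate in sign. Apply this to $p(u^2)=T_{2J+1}(u)/u$, where $T_{2J+1}$ is the Chebyshev polynomial. Since $T_{2J+1}(u_l)=(-1)^l$, we get $\sum_l|c_l|=2J+1$. Take $\pi_l=|c_l|/(2J+1)$ and use Cauchy–Schwarz. □

**Lemma 2.** *Let $Y$ be affine in each of $N$ variables, with $|Y|\le M$ on $[0,1]^N$. Let $y(\mu)=Y(\mu,\dots,\mu)$, and let $\tilde y$ be its Taylor polynomial of degree $J-1$ at $0$, where $1\le J\le N$. Then $|y-\tilde y|\le M4^{-J}$ on $[0,J/(22N)]$.*

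*Proof.* A derivative of $Y$ in $J$ distinct variables is a signed sum of $2^J$ values of $Y$ on the cube. Derivatives that repeat a variable vanish. Hence $|y^{(J)}|\le M(2N)^J$ on $[0,1]$. The Taylor remainder is at most
$$M(2N\mu)^J/J!\le M(2eN\mu/J)^J\le M4^{-J}.\qquad □$$

**Lemma 3** (a strict form of the interpolation theorem of [18]). *Suppose finitely many triples $(\xi_i,g_i,\psi_i)$ satisfy $\|g_i\|\le B$ and, for some $\delta>0$ and all $i\ne j$,*
$$\psi_i\ge\psi_j+\langle g_j,\xi_i-\xi_j\rangle+\tfrac12\|g_i-g_j\|^2+\delta.\tag{3}$$
*Then some convex, 1-smooth, $B$-Lipschitz function equals $\psi_i+\langle g_i,x-\xi_i\rangle$ whenever $\|x-\xi_i\|\le\delta/(2B)$.*

*Proof.* Define
$$H(x)=\max_i\big\{\psi_i+\langle g_i,x-\xi_i\rangle+\tfrac12\|g_i\|^2\big\}.$$
Its Moreau envelope $\min_y\{H(y)+\frac12\|x-y\|^2\}$ is convex, 1-smooth and $B$-Lipschitz. If $\|x-\xi_i\|\le\delta/(2B)$, then by (3) the $i$-th piece is active at $x-g_i$. That point therefore attains the minimum, and substitution gives the claimed value. □

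**Lemma 4.** *Let $G\ge8LD$ and let $\mathcal A$ be $(K,b)$-sensitive.*

*(1) With full batches and $n\ge G/b$, we have $\varepsilon_{\rm stab}\ge KG^2/(Ln)$.*

*(2) For every $n$, with full batches or minibatches, some distribution on two losses of noise level $b$ has*
$$|\varepsilon_{\rm gen}|\ge \frac{Kb^2}{Ln(1+\ln(n+1))}.$$

*Proof.* (1) Let $j=\lceil2bn/G\rceil$, so that $j\le n$ and $j\le3bn/G$. Let $\mathcal S^\pm$ contain $j$ copies of $\Phi\pm\frac{bn}j\langle e,\cdot\rangle$ and $n-j$ copies of $\Phi$. These losses are admissible, and $F_{\mathcal S^\pm}=\Phi\pm b\langle e,\cdot\rangle$.

Pass from $\mathcal S^+$ to $\mathcal S^-$ in $j$ replacements. One of them changes $\langle e,\mathcal A\rangle$ by at least $4Kb/(Lj)\ge KG/(Ln)$. Use the test loss $G\langle e,\cdot\rangle$.

(2) Let $\ell(\cdot;z)=\Phi+zb\langle e,\cdot\rangle$, where $z=1$ with probability $p$ and $z=-1$ otherwise. The function $\phi(p)=\mathbb E\langle e,\mathcal A(\mathcal S)\rangle$ is a polynomial of degree at most $n$. At $p\in\{0,1\}$ all samples coincide, so $|\phi(1)-\phi(0)|\ge4Kb/L$ for any batching.

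Let $X$ count the positive samples. Then
$$\varepsilon_{\rm gen}=-\frac{2b}n\operatorname{Cov}\big(X,\langle e,\mathcal A(\mathcal S)\rangle\big)=-\frac{2b}n\,p(1-p)\phi'(p).$$
Let $M=\max_{[0,1]}|p(1-p)\phi'(p)|$. By Markov's polynomial inequality, the derivative of $p(1-p)\phi'(p)$ is at most $2(n+1)^2M$ in absolute value. Hence $|\phi'(p)|\le2M\min\{1/p,\,2(n+1)^2\}$ for $p\le1/2$, and symmetrically for $p\ge1/2$. Integration gives
$$4Kb/L\le4M(1+2\ln(n+1)).$$
Choose $p$ attaining $M$. □

## C Proof of the Results in Sec. 4

### C.1 Proof of Theorem 1

Write $y_t=v_0^{(t)}$, $w_t=v_k^{(t)}$ and $u_t=w_t-\theta_{t-1}$. The updates give
$$y_{t+1}=w_t+r_t(a_t-1)u_t,\qquad u_{t+1}=w_{t+1}-y_{t+1}+\beta_tu_t.\tag{4}$$
Direct calculation gives $a_t^2\le A_t$ and $r_t\le2/(t+1)$. Hence
$$\alpha_t=\tfrac1t+\big(1-\tfrac1t\big)\frac{a_{t+1}^2}{A_{t+1}}\in(0,1],\qquad 0\le r_t(a_t-1)\le\gamma.\tag{5}$$
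Thus $\theta_t\in\mathcal W$, and all queries have norm at most $3D$.

**Step 1. Optimization error.** With exact gradients, the projected gradient inequality [16] states that, for $x\in\mathcal W$,
$$f(v_{\tau+1})-f(x)\le\tfrac L2\big(\|v_\tau-x\|^2-\|v_{\tau+1}-x\|^2\big).$$
Taking $x=v_\tau$ shows that $f(v_\tau)$ is nonincreasing for $\tau\ge1$. Summing over an inner loop gives
$$f(w_t)-f(x)\le\frac L{2k}\big(\|y_t-x\|^2-\|w_t-x\|^2\big).\tag{6}$$

Put $p_0=w_0=0$, $p_t=w_t+(a_t-1)u_t$ and $\Delta=w_{t+1}-y_{t+1}$. Since $(a_{t+1}-1)\beta_t=(a_t-1)(1-r_t)$, equation (4) gives
$$y_{t+1}=(1-r_t)w_t+r_tp_t,\qquad p_{t+1}=p_t+a_{t+1}\Delta.$$
Both identities also hold at $t=0$, where $r_0=1$.

Let $\theta^*$ minimize $f$ on $\mathcal W$, and let $\epsilon_t=f(w_t)-f(\theta^*)$. Then
$$
\begin{aligned}
A_{t+1}\epsilon_{t+1}-A_t\epsilon_t&\overset{①}{\le}\frac L{2k}\big(-2a_{t+1}\langle\Delta,p_t-\theta^*\rangle-A_{t+1}\|\Delta\|^2\big)\\
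&\overset{②}{\le}\frac L{2k}\big(\|p_t-\theta^*\|^2-\|p_{t+1}-\theta^*\|^2\big).
\end{aligned}
$$
Here ① uses convexity and (6) at $x=(1-r_t)w_t+r_t\theta^*$, and ② uses $a_{t+1}^2\le A_{t+1}$. Telescoping gives $\epsilon_T\le LD^2/(2kA_T)=LD^2/(sN)$.

**Step 2. Generalization error via stability.** Run the algorithm on neighbouring datasets with the same indices, and mark the second run with tildes. A projected gradient step of size $1/L$ on a convex $L$-smooth function is nonexpansive [4]. The replaced sample has expected weight $1/n$ in each batch. Each inner step therefore adds at most $2\sigma/(Ln)$ to the expected distance.

Let $m_t=\max\{\mathbb E\|y_t-\tilde y_t\|,\ \mathbb E\|\theta_{t-1}-\tilde\theta_{t-1}\|\}$. By (4) and (5),
$$\mathbb E\|w_t-\tilde w_t\|\le m_t+\frac{2k\sigma}{Ln},\qquad m_{t+1}\le(1+2\gamma)\Big(m_t+\frac{2k\sigma}{Ln}\Big).$$
Since $m_1=0$,
$$\mathbb E\|w_T-\tilde w_T\|\le(1+2\gamma)^{T-1}\frac{2N\sigma}{Ln}\le Ne^{4s}\frac\sigma{Ln}.\tag{7}$$
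Taking $\sigma=G$ bounds $\varepsilon_{\rm stab}$.

Now let $\mathcal S^i$ replace $z_i$ by an independent copy $z_i'$. The function $h_i=\ell(\cdot;z_i')-\ell(\cdot;z_i)$ is $2\sigma$-Lipschitz. Exchanging $z_i$ and $z_i'$ gives
$$\varepsilon_{\rm gen}=\frac1{2n}\sum_i\mathbb E\big[h_i(\mathcal A(\mathcal S))-h_i(\mathcal A(\mathcal S^i))\big],$$
and (7) bounds $|\varepsilon_{\rm gen}|$.

**Step 3. Excess risk.** Add the bounds of Steps 1 and 2. □

## D Proof of the Results in Sec. 5

### D.1 Proof of Theorem 2

Rescale so that $L=D=1$. Suppose the theorem fails. Then for every $j$ there is a method of speed $s$, in some dimension $d\ge j$, that is not $(Ne^{cs},b)$-sensitive for any $b\ge1/j$. We will show that infinitely many of these methods are $(Ne^{cs},b)$-sensitive with $b$ bounded away from zero. All limits are taken along this sequence, and we pass to subsequences freely.

Let $J=\lfloor s/s_0\rfloor\in[1,N]$ and $\Lambda=J/(22N)$. With the nodes and weights of Lemma 1, put $\mu_l=\Lambda t_l$ and $\zeta_l=\sqrt{\pi_l}/2$. On $V=\mathbb R^{J+1}\times\mathbb R^{N+1}$, define
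$$\Psi(\xi',\xi'')=q(\xi')+R(\xi''),\qquad q(\xi')=\tfrac12\sum_l\mu_l(\xi'_l-\zeta_l)^2.$$
Initially $R(\xi'')=\|\xi''\|^2/4$. Step 1 adds smooth bumps to $R$, with total gradient norm at most $1/8$ and total Hessian norm at most $1/4$.

Consequently $\Psi$ is strongly convex and $\frac34$-smooth, and its minimizer $\xi^*$ has norm at most 1. Its Bregman divergence between two points is at least $\frac23$ times the squared distance between their gradients, and its gradient is injective. So the triples $(\xi,\nabla\Psi(\xi),\Psi(\xi))$ at any finite set of distinct points satisfy (3) for some $\delta>0$.

**Step 1. A limiting transcript.** Let $U:V\to\mathbb R^d$ be a uniformly random linear isometric embedding. We construct deterministic points $\xi_1,\dots,\xi_{N+1}\in V$, and write $g_t=\nabla\Psi(\xi_t)$ and $\psi_t=\Psi(\xi_t)$.

These define a *simulated run*, in which the $t$-th query $x_t(U)$ receives
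$$\text{gradient }Ug_t,\qquad\text{value }\ \psi_t+\langle g_t,U^\top x_t(U)-\xi_t\rangle.\tag{8}$$
We maintain three properties.

- **(P1)** $\xi_t\in V_t:=\operatorname{span}(g_1,\dots,g_{t-1})$ and $\|\xi_t\|\le3$.
- **(P2)** The second components $g_t''$ belonging to distinct points $\xi_t$ are linearly independent.
- **(P3)** There are events $E_d$ with $\mathbb P(E_d)\ge(\ln d)^{-O(1)}$ on which $U^\top x_t(U)\to\xi_t$ uniformly, for every $t$ constructed so far.

Suppose the first $t-1$ points are constructed. By (8), $x_t(U)$ depends only on the restriction of $U$ to $V_t$. Given this restriction, $U$ embeds $V_t^\perp$ uniformly in the remaining dimensions. The component of $U^\top x_t(U)$ in $V_t^\perp$ therefore has mean square $O(1/d)$, and its norm exceeds $d^{-1/4}$ with probability $O(d^{-1/2})$. Remove that event from $E_d$.

Partition the ball of radius 3 in $V$ into $(\ln d)^{O(1)}$ cells of diameter at most $1/\ln d$. Restrict $E_d$ to the cell that is most likely, within $E_d$, to contain $U^\top x_t(U)$. Along a subsequence these cells converge to a point $\xi_t$. This gives (P1) and (P3).

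If $\xi_t$ equals an earlier point, (P2) is unchanged. Otherwise $\xi_t''$ differs from all earlier second components, because by (P2) the projection onto the second component is injective on $V_t$. Add to $R$ an arbitrarily small smooth bump, supported away from the earlier second components, so that $\nabla R(\xi_t'')$ lies outside the span of the earlier $g_i''$. This is possible because that span has dimension at most $N$. Earlier answers are unchanged, and (P2) holds. This completes the construction. Note that $\|g_t\|\le\frac34\|\xi_t-\xi^*\|\le3$.

Let $I$ index the first occurrences of the distinct points. For $t\in I$, write $\xi_t=\sum_{i\in I,\,i<t}h_{ti}g_i$, and define
$$Y_t(\lambda)=\sum_{i\in I,\ i<t}h_{ti}\big(1+\lambda_iY_i(\lambda)\big).\tag{9}$$
By induction, $Y_t$ involves only the $\lambda_i$ with $i<t$ and is affine in each. Let $o\in I$ satisfy $\xi_o=\xi_{N+1}$, and put $Y=Y_o$.

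**Step 2. Speed forces $Y$ to be large.** Apply Lemma 3 to the data of $\Psi$ at $\{\xi_t\}\cup\{\xi^*\}$, obtaining a function $\widehat\Psi$. For large $d$ and $U\in E_d$, property (P3) places every $U^\top x_t(U)$ in the corresponding affine neighbourhood. By induction on $t$, the real run on $\widehat\Psi(U^\top\cdot)$ is the simulated run.

This function is admissible and is minimized at $U\xi^*\in\mathcal W$. Passing to the limit in the speed guarantee gives
$$q(\xi_o')\le\Psi(\xi_o)-\Psi(\xi^*)\le\frac1{sN}.\tag{10}$$

The $l$-th coordinate of $g_i'$ is $\mu_l(\xi'_{i,l}-\zeta_l)$. Comparison with (9) shows that $\xi'_{t,l}=-\mu_l\zeta_lY_t(\mu_l,\dots,\mu_l)$. With $p(\mu)=1+\mu Y(\mu,\dots,\mu)$, we obtain
$$q(\xi_o')=\frac\Lambda8\sum_l\pi_lt_lp(\mu_l)^2.$$

Suppose $|Y|\le4N2^J$ on the cube. By Lemma 2, there is a polynomial $\tilde p$ of degree at most $J$, with $\tilde p(0)=1$, such that on $[0,\Lambda]$
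$$|p-\tilde p|\le\frac{4J}{22}2^{-J}\overset{①}{\le}\frac1{2(2J+1)}.$$
Here ① uses $J(2J+1)2^{-J}\le21/8$. Lemma 1 applied to $t\mapsto\tilde p(\Lambda t)$, together with the triangle inequality in $L^2(\pi)$, gives
$$q(\xi_o')\ge\frac{\Lambda}{32(2J+1)^2}\ge\frac1{6336NJ}>\frac1{sN}.$$
This contradicts (10). By continuity, we may therefore fix $\lambda$ with all coordinates in $(0,1)$ and
$$|Y(\lambda)|>4N2^J\ge2Ne^{cs}.\tag{11}$$
From now on, $Y_t$ means $Y_t(\lambda)$.

**Step 3. Two copies of the transcript that differ by a linear tilt.** By (P2), there is $w\in V$ with $\langle w,g_i\rangle=1+\lambda_iY_i$ for all $i\in I$. Then $\langle w,\xi_t\rangle=Y_t$ by (9). Also $w\ne0$, since $\langle w,g_1\rangle=1$.

For small $b>0$, define isometric embeddings $Q_\pm:V\to V\times\mathbb R$ by
$$Q_\pm v=\big((\mathrm{Id}-b^2ww^\top)^{1/2}v,\ \pm b\langle w,v\rangle\big).$$
Let $\bar e=(0,1)$, and consider the triples
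$$\big(Q_\pm\xi_t,\ \ Q_\pm g_t\mp b\bar e,\ \ \psi_t-b^2Y_t\big),\qquad t\in I.$$

We check (3). Triples with different $t$ converge, as $b\to0$, to data of $\Psi$ at distinct points. They satisfy (3) with a positive margin for small $b$.

The two triples with the same $t$ differ only in their last coordinates. These are $\pm bY_t$ for the point and $\pm b\lambda_tY_t$ for the gradient. If $Y_t=0$, the triples coincide and we keep one. Otherwise their margin in (3) is
$$2b^2Y_t^2\lambda_t(1-\lambda_t)>0.$$

Fix $b_*>0$ small enough that this holds for all $b\le2b_*$, with $2b_*\le1$ and $2b_*\|w\|<1$. For $b\in[b_*,2b_*]$ the margins are bounded below. Lemma 3 gives a convex, 1-smooth, 4-Lipschitz function $\Phi_b$ such that
$$\Phi_b(x)\pm b\langle\bar e,x\rangle=\psi_t+\langle Q_\pm g_t,\ x-Q_\pm\xi_t\rangle\tag{12}$$
on a ball about $Q_\pm\xi_t$. The radius of these balls is bounded below uniformly in $b\in[b_*,2b_*]$.

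**Step 4. The method follows both copies.** Put $\hat w=w/\|w\|$, and choose $\rho\in(0,\pi/2)$ with $\sin\rho=2b_*\|w\|$. Draw a uniform embedding $U$ and two independent uniform unit vectors $e_+,e_-$ orthogonal to its range. Define embeddings $U_\pm$ by
$$U_\pm=U\ \text{ on }w^\perp,\qquad U_\pm\hat w=\cos\rho\;U\hat w+\sin\rho\;e_\pm.$$
Each $U_\pm$ is uniformly distributed, and they are i.i.d. given $U$. Jensen's inequality gives
$$\mathbb P(U_+\in E_d,\ U_-\in E_d)\ge\mathbb P(E_d)^2\ge(\ln d)^{-O(1)}.\tag{13}$$

Let $b=b_*\|e_+-e_-\|$. It lies in $[b_*,2b_*]$ with probability $1-O(1/d)$. Define an isometric embedding $\bar U:V\times\mathbb R\to\mathbb R^d$ as follows. It equals $U$ on $w^\perp$, and it sends $\hat w$ and $\bar e$ to the normalized sum and normalized difference of $U_+\hat w$ and $U_-\hat w$. Since $\|U_+\hat w-U_-\hat w\|=2b\|w\|$, we have $U_\pm=\bar UQ_\pm$.

Let $n_\pm$ be the normalized component of $U_\mp\hat w$ orthogonal to the range of $U_\pm$. For every $x$,
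$$\|\bar U^\top x-Q_\pm U_\pm^\top x\|=|\langle n_\pm,x\rangle|.$$
The joint law of $(U_+,U_-)$ is invariant under orthogonal maps of $\mathbb R^d$. Given $U_\pm$, the vector $n_\pm$ is therefore uniform on the unit sphere orthogonal to its range. Thus $|\langle n_\pm,x_t(U_\pm)\rangle|\le d^{-1/4}$ for all $t$, except with probability $O(d^{-1/2})$.

By (13), for large $d$ there is an outcome in which all these events occur. For such outcomes, (P3) gives
$$\|\bar U^\top x_t(U_\pm)-Q_\pm\xi_t\|\to0\qquad\text{for all }t.$$
Put $\Phi=\Phi_b(\bar U^\top\cdot)$ and $e=\bar U\bar e$. By (12), the function $\Phi\pm b\langle e,\cdot\rangle$ returns exactly the answers (8) for $U_\pm$. By induction on $t$, the two real runs are the two simulated runs. Their outputs satisfy
$$\langle e,x_{N+1}(U_\pm)\rangle=\pm bY+o(1).$$
By (11), the method is $(Ne^{cs},b)$-sensitive with $b\ge b_*$ for all large $d$ in the subsequence. This is the required contradiction. □

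### D.2 Proof of Theorem 3

Combine Theorem 2 with Lemma 4. For part (1), $n\ge d_0G/(LD)$ implies $n\ge G/b$. For part (2), take $\sigma=b$. □

### D.3 Proof of Theorem 4

Rescale so that $L=D=1$.

**Step 1. Speed constrains the parameters.** Let $g=4/(sN)<1/2$. In one coordinate, take the Huber function that equals $(\theta-1)^2/2$ for $|\theta-1|\le g$ and $g|\theta-1|-g^2/2$ elsewhere.

Under a constant gradient $-g$, all queries and the output are at most $g\eta N\min\{N,1/(1-\beta)\}$. If this bound is at most $1/2$, the run stays in the linear region, and its error is at least $g/2-g^2/2>1/(sN)$. The assumed error bound therefore forces
$$\eta>\frac s{8N},\qquad1-\beta<\frac{8\eta}s.\tag{14}$$
In particular, $N>s/32$.

**Step 2. Resonance.** Let $Y(\lambda)$ be the output of the scalar recursion (2) when the gradient at its $t$-th query $x$ is $1+\lambda_tx$, for $t=0,\dots,N-1$. Put $\omega=\omega_0\sqrt\eta/2\le\omega_0$, where $\omega_0\le1/2$ is a small absolute constant.

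Choose $\lambda_t=\chi\omega_0^2/4$ with $\chi\in\{0,1\}$. In the coordinates $(\theta,v)=(\theta,u/\omega)$, the linear part of one step is
$$\mathrm{Id}+\omega\begin{pmatrix}0&1\\-\chi&0\end{pmatrix}+O(\omega^2+1-\beta).$$
Define a *cycle* to be $\lfloor4/\omega\rfloor$ steps with $\chi=0$, followed by $\lfloor\pi/(2\omega)\rfloor$ steps with $\chi=1$. Its length is $P\le6/\omega$. Its matrix differs from that of
$$(\theta,v)\mapsto(v,\,-\theta-4v)$$
by $O(\omega+(1-\beta)/\omega)$, which is $O(\omega_0+1/(\omega_0s))$ by (14).

Choose $\omega_0$ small and then $s_1$ large, so that each entry differs by at most $0.1$. A cycle then preserves the cone $|\theta|\le|v|/2$ and multiplies $|v|$ by at least 3. It ends with $|\theta|$ at least $0.85$ times the initial $|v|$.

Let $m=\lfloor(N-2)/P\rfloor$, and fill the last $mP$ steps with cycles. Set all earlier $\lambda_t$ to zero, except at $t_0=N-mP-1\ge1$, where we compare the values 0 and 1.

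The query at time $t_0$ has magnitude at least $\eta$. After that step, the two states therefore differ by a vector in the cone with $|v|\ge\eta^2$. This difference evolves by the linear part alone, so for $m\ge1$,
$$\sup_{[0,1]^N}|Y|\ge3^m\eta^2/8.$$
By (14), for large $s_1$ we have $m=\Omega(\sqrt{sN})$ and $\eta\ge1/N$. Enlarging $s_1$ if necessary, the supremum exceeds $2Ne^{c_1\sqrt{sN}}$ for an absolute $c_1>0$. By continuity, so does $|Y(\lambda)|$ at some interior point $\lambda$.

**Step 3. Realization.** Run (2) on $R(x)=\|x\|^2/4$ over $\mathbb R^{N+1}$. At each query, and at the output, add a small bump as in Step 1 of D.1 to make the gradients linearly independent. Each new point contains the latest gradient with a nonzero coefficient, so the points are distinct. Small enough bumps keep them in the unit ball.

The polynomial (9) of this transcript is the $Y$ above. For every sufficiently small $b$, Step 3 of D.1 gives a function $\Phi_b$ on $\mathbb R^{N+2}$. Because (2) is linear in the gradients, its run on $\Phi_b\pm b\langle\bar e,\cdot\rangle$ visits exactly the points $Q_\pm\xi_t$. The outputs differ by $2bY(\lambda)$ in the direction $\bar e$. This proves the sensitivity claim, and Lemma 4 gives the remaining bounds. □
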